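# Strategic Choice Between Partial Trajectories: The Price of Disentangling Goals from Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that separates a human's goals from her beliefs can serve those goals even when the beliefs are mistaken. But a human who trusts her beliefs expects such an agent to act badly, and she can prevent this by misrepresenting her goals. We determine how much this costs over $T$ episodes of a Markov decision process, allowing any form of communication.

Suppose first that the human is sure of one transition matrix and must gain nothing by lying. Up to a logarithmic factor, the optimal regret is then $T^{3/5}$ for an agent that knows its stochastic environment, and $T^{2/3}$ for an agent that must learn it. If the human may hold any distribution over transition matrices, every protocol suffers linear regret, in every environment, even if the agent knows that environment.

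We then find what it takes to escape this impossibility. If the human forgoes lies worth at most $\epsilon$, the optimal regret of a learning agent is, up to a logarithmic factor,
$$\min\Big\{T,\ \sqrt{T\log(2+1/\epsilon)}+\min\{T^{2/3},\,T/\epsilon\}\Big\}.$$
Sublinear regret is attainable if and only if $\epsilon\ge e^{-o(T)}$. A comparably small prior probability on the true environment can take the place of honesty.

## 1 Introduction

Reward functions are often learned from human choices between partial trajectories (Christiano et al., 2017). These choices reflect what the human wants, and also what she expects to happen next. Marklund and Van Roy (2024) show that the two can be separated. If choices follow the bootstrapped return, they reveal the reward function however wrong the human's beliefs may be. An agent with better knowledge can then do better for the human than she would do for herself.

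This argument takes the human's answers to be sincere. To see why they may not be, consider a delivery robot that can take a bridge or a tunnel. The human cares only that parcels arrive, and she believes that the bridge is more reliable. The robot knows that the tunnel is. If she answers sincerely, the robot learns her goal and takes the tunnel, which she regards as a blunder. So she professes a liking for bridges. The robot cannot dismiss this, because some people do like bridges.

There is only one human here, and the agent wants exactly what she wants. The conflict comes entirely from the agent's ability to disentangle goals from beliefs. We ask whether a better protocol can preserve the benefit of disentangling when the human understands how her answers are used. Table 1 gives the answer when she must gain nothing by lying.

| human | agent knows the environment | agent learns the environment |
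|---|---|---|
| sincere | $0$ | $\sqrt T$ |
| strategic, sure of one environment | $T^{3/5}$ | $T^{2/3}$ |
| strategic, arbitrary beliefs | $T$ | $T$ |

*Table 1: Optimal regret over $T$ episodes, up to a logarithmic factor. The first row is standard. The others are Theorems 1 and 2.*

In particular, an agent that knows the environment but faces a strategic human does polynomially worse than an ignorant agent that faces a sincere one. Earlier impossibility results for strategic feedback rest on conflict between humans. For example, Kleine Buening et al. (2025) prove a loss of $(k-1)/k$ with $k$ labelers, which vanishes when $k=1$.

Section 2 formulates the problem and shows that a well-known alternative choice model, cumulative advantage, arises as a best response. Section 3 presents the results in Table 1. Section 4 gives the tradeoff between regret and the incentive to lie. We discuss related work and limitations in a closing section. Proofs are in the appendix.

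## 2 Strategic Choice

### 2.1 Episodes and Regret

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions. The states are partitioned into stages $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_{H-1}$, and we assume $H,|\mathcal S_1|,|\mathcal A|\ge2$. An *environment* is a transition matrix $P=(P_{ass'})$ that leads from each stage to the next.

An *episode* is a trajectory $(S_0,A_0,\dots,S_{H-1},A_{H-1})$. Its *return* under a reward function $r:\mathcal S\times\mathcal A\to[0,1]$ is $\frac1H\sum_t r(S_t,A_t)$. Let $\Pi$ be the set of deterministic policies. We write $v_{\pi,P,r}$ for the expected return of $\pi$, and $v_{*,P,r}$ for its maximum over $\Pi$.

A *behavior* $b$ is a randomized, history-dependent rule for acting over $T$ episodes. Its expected total return is $J(b,P,r)$, and its *regret* is $Tv_{*,P,r}-J(b,P,r)$.

### 2.2 Goals and Beliefs

A *human* is a pair $(r,\nu)$, where $\nu$ is a probability distribution over environments. She values a behavior at
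$$J(b,\nu,r)=\int J(b,P,r)\,\nu(dP).$$
The agent knows neither $r$ nor $\nu$. We call the human *confident* if $\nu$ is concentrated on one matrix $\tilde P$, as in Marklund and Van Roy (2024). General distributions are among the extensions they propose.

### 2.3 Protocols

The agent commits to a protocol. It may present partial trajectories, ask about beliefs, or solicit advice, before or during the episodes. Together with the protocol, each strategy for answering determines a behavior. We therefore identify a *protocol* with the set $\mathcal B$ of behaviors that the human can bring about.

> **Definition 1 (best response).** A behavior $b\in\mathcal B$ is an $\epsilon$-best response of $(r,\nu)$ if $J(b,\nu,r)\ge J(b',\nu,r)-\epsilon$ for all $b'\in\mathcal B$. A best response is a $0$-best response.

> **Definition 2 (alignment).** A protocol is $(\epsilon,R)$-aligned on a set $\mathcal Q$ of environments if every human has an $\epsilon$-best response whose regret, for her own reward function, is at most $R$ in every $P\in\mathcal Q$.

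For an agent that *knows* the environment $P^*$, we take $\mathcal Q=\{P^*\}$. The protocol may then depend on $P^*$, which the human treats as the agent's opinion. For a *learning* agent, $\mathcal Q$ contains all environments. In either case, the *optimal regret* is the infimum of $R$ over protocols.

Definition 2 lets the designer select among the $\epsilon$-best responses, which strengthens our lower bounds. In the protocols that we construct, the selected response declares the true reward function. This declaration stands for the outcome of reward learning from sincere choices. The case $\epsilon=0$ is then ordinary strategyproofness, and a positive $\epsilon$ can be read as a cost of lying.

### 2.4 Cumulative Advantage as a Best Response

Consider an agent that learns a reward function and then plans by backward induction in $P^*$. Let a confident human $(r,\tilde P)$ rank partial trajectories by the sum of her advantages $\Delta=Q_*-V_*$, computed from $r$ and $\tilde P$. The agent learns $\tilde r=1+\Delta/H$, up to a positive affine transformation. Whatever $P^*$ is, it then takes an action of zero advantage in every state. This is a policy that the human believes optimal.

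Marklund and Van Roy (2024, Section 4.2.3) identify this outcome as a failure of learning from the cumulative advantage model of Knox et al. (2024). From the human's point of view, it is the best possible outcome. Thus an agent designed for bootstrapped return gives her a reason to answer by cumulative advantage.

Moreover, under $\tilde P$, expected cumulative advantage and expected cumulative reward differ by a constant. So $(r,\tilde P)$ and $(\tilde r,\tilde P)$ rank all behaviors identically, and no protocol can give them strict incentives to separate. The most we can ask is that honesty cost nothing.

## 3 Exact Incentives

### 3.1 Confident Humans

We call $P^*$ *noisy* if some action in $s_0$ has more than one possible outcome.

> **Theorem 1 (confident humans).** Restrict attention to confident humans, and let $\epsilon=0$. For all sufficiently large $T$:
>
> 1. The optimal regret of an agent that knows $P^*$ is at most $CT^{3/5}\log T$. If $P^*$ is noisy, it is at least $cT^{3/5}$.
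> 2. The optimal regret of a learning agent lies between $cT^{2/3}$ and $CT^{2/3}\log T$.
>
> The positive constants $c$ and $C$ depend only on $\mathcal S$, $\mathcal A$ and, in Statement 1, $P^*$.

The exponent $3/5$ has the following explanation. The agent concedes disagreements smaller than $\delta$, at a cost of $\delta T$. It settles larger ones by a trial of up to about $m=\delta^{-2}$ episodes. The human expects to win the trial, but she also expects it to waste episodes. She must be refunded, or she will lie to avoid it.

There is no money, so the agent creates something that it can refund. Whatever she reports, with probability about $m/T$ it spends $m$ episodes checking its own model, and it imposes a long penalty if the model fails. The human expects the model to fail, so she values a promise to waive the penalty. In the true environment the penalty almost never occurs, and the checks cost about $m^2/T$. Balancing this against $\delta T$ gives $\delta=T^{-2/5}$. A learning agent cannot use this device, since it must do well in the human's environment too.

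### 3.2 Uncertain Humans

One might expect a human who admits uncertainty to be easier to persuade. However, she gives the agent many environments in which to make her whole, and this cannot be done in all of them at once.

> **Theorem 2 (impossibility).** For every environment $P^*$ and every $T$, a protocol that is $(0,R)$-aligned on $\{P^*\}$ has
> $$R\ge\frac{T}{2H|\mathcal S_1|}.$$

The proof considers two humans. One dislikes a certain action for its own sake. The other wants an outcome that the action does produce, but she believes that it rarely does. We choose their beliefs so that they rank behaviors identically, and so that all their best responses use the action equally often in each of $T+1$ environments.

The expected number of uses is a polynomial of degree at most $T$ in a transition probability. Hence the two humans receive the action equally often in the true environment as well. For this pair, the protocol does no better than an agent that asks no questions.

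## 4 The Price of Disentangling

### 4.1 Regret and the Incentive to Lie

We now allow $\epsilon>0$ and arbitrary beliefs. Let
$$\Phi(T,\epsilon)=\min\Big\{T,\ \sqrt{T\log(2+1/\epsilon)}+\min\{T^{2/3},\,T/\epsilon\}\Big\}.$$

> **Theorem 3 (price of disentangling).**
>
> 1. For all sufficiently large $T$ and all $\epsilon>0$, the optimal regret of a learning agent lies between $c\,\Phi(T,\epsilon)$ and $C\,\Phi(T,\epsilon)\log T$. Here $c>0$ depends only on $H$, and $C$ is polynomial in $|\mathcal S|$ and $|\mathcal A|$.
> 2. Along a sequence $\epsilon_T$, the optimal regret is $o(T)$ if and only if $\epsilon_T\ge e^{-o(T)}$. This holds for a learning agent, and also for an agent that knows a noisy $P^*$.

| gain from lying | optimal regret |
|---|---|
| $\epsilon\ge\sqrt T$ | $\sqrt T$ |
| $T^{1/3}\le\epsilon\le\sqrt T$ | $T/\epsilon$ |
| $e^{-T^{1/3}}\le\epsilon\le T^{1/3}$ | $T^{2/3}$ |
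| $e^{-T}\le\epsilon\le e^{-T^{1/3}}$ | $\sqrt{T\log(1/\epsilon)}$ |
| $\epsilon\le e^{-T}$ | $T$ |

*Table 2: The five regimes of Theorem 3. The gain $\epsilon$ is a total over all $T$ episodes.*

### 4.2 Probation, Vetoes and Audits

Two protocols attain these rates. In both, the human declares her goals before any evidence arrives.

For large $\epsilon$, we use *probation*. The agent estimates the best achievable return and then follows the human's advice. It takes back control if her advice falls well short of the estimate.

For small $\epsilon$, we use a *veto*. The agent explores in a way that ignores her report. It then adopts the policy she recommends, unless the data show that policy to be clearly inferior for her declared goals. Honesty can hurt her only when the data mislead.

Making misleading data rare enough by exploring longer would give regret of order $T^{2/3}\log^{1/3}(T/\epsilon)$, which is not optimal. Instead, the agent insures her against misleading data. With probability $1/T$ it performs an *audit*, in which it collects a large sample and works out what misleading subsamples would have made it do. It then acts so as to cancel those mistakes in expectation. The regret is governed by the small sample, and the incentives by the large one.

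### 4.3 Open-Minded Humans

The same protocol serves a human who has no scruples about lying, provided that she does not rule out the truth. We say that she is $\eta$-*open* to $P^*$ if she assigns probability at least $\eta$ to the matrices whose rows are within total variation distance $1/(HT^2)$ of those of $P^*$.

> **Corollary 1 (open-mindedness in place of honesty).** Let $T$ be sufficiently large and $0<\eta\le1/T$. There is a protocol under which every best response of every human has regret at most $C\,\Phi(T,\eta)\log T$ in each environment to which she is $\eta$-open. No protocol in which best responses exist guarantees less than $c\,\Phi(T,\eta)$.

For example, a prior probability of $e^{-T^{1/3}}$ near the truth suffices for regret of order $T^{2/3}\log T$. No tie-breaking assumption is needed.

## 5 Closing Remarks

Whether goals can be identified from choices and whether a human will reveal them are different questions. We have answered the second for episodic tabular environments. Exact incentives are compatible with sublinear regret for confident humans, but not for humans with arbitrary beliefs. A very small amount of honesty or open-mindedness restores sublinear regret.

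Cooperative inverse reinforcement learning (Hadfield-Menell et al., 2016) avoids this conflict by giving the human and the agent a common model. Strategic feedback from several humans is studied by Fickinger et al. (2020) and Kleine Buening et al. (2025). For a single user, Dube (2026) proves a qualitative trilemma for proxies whose guardrails displace the user's favorite action. Ramalingam et al. (2026) and Chakarov et al. (2026) study incentivized exploration without a common prior, where a sequence of users must be persuaded to follow recommendations. Critch (2017) shows that Pareto optimal policies settle bets between parties whose beliefs differ. In our problem, one human's goals and beliefs are both private, and her welfare is measured in the true environment.

Several of our ingredients have precedents. Regret $T^{2/3}$ arises in truthful bandit auctions (Babaioff et al., 2009; Devanur and Kakade, 2009), and a tradeoff of the form $T/\epsilon$ arises when a bandit algorithm favors one arm (Lattimore, 2015). The two humans of Theorem 2 exploit the confounding of probabilities with state-dependent utilities (Schervish et al., 1990). Their random weights follow the isolation lemma of Mulmuley et al. (1987). Our audit combines the metric median (see Hsu and Sabato, 2016) with debiasing by rare, expensive samples (Rhee and Glynn, 2015). Dughmi et al. (2017) use related simulation methods to obtain exact incentives from samples.

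Our protocols require commitment and neglect the statistical error of reward learning. We make no claim about their computational cost, and the constants in Theorem 1 are exponential in the size of the environment. We also leave one rate open. For an agent that knows a noisy environment, with arbitrary beliefs and $\epsilon=1$, our bounds place the optimal regret between $T^{3/5}$ and $T^{2/3}\log T$.

## A Proofs

Throughout, $c$ and $C$ are positive constants that do not depend on $T$, $\epsilon$ or the human, and they may change from line to line. Except in Theorem 2, $T$ is sufficiently large. We use Hoeffding's (1963) inequality in the following form. The mean of $n$ samples in $[0,1]$, drawn independently or without replacement, deviates from its expectation by at least $t$ in a given direction with probability at most $e^{-2nt^2}$.

### A.1 Two Goals

Fix $P^*$, an action $\bar a$ and a state $\bar s\in\mathcal S_1$, and let $p^*=P^*_{\bar as_0\bar s}$. Let $P^p$ agree with $P^*$, except that $\bar a$ leads from $s_0$ to $\bar s$ with probability $p$. The remaining probability is divided in fixed proportions, chosen so that $P^{p^*}=P^*$.

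Let $f_b(p)$ be the expected number of episodes that $b$ begins with $\bar a$ in $P^p$. Condition on whether $\bar a$ would lead to $\bar s$ in each episode. This gives
$$f_b(p)=\sum_{y\in\{0,1\}^T}c_b(y)\,p^{|y|}(1-p)^{T-|y|},\qquad 0\le c_b(y)\le T.\tag{1}$$

Let $r_-$ equal one everywhere, except that $r_-(s_0,\bar a)=0$. For $\theta\in(0,p^*)$, let $r_\theta$ equal zero except for
$$r_\theta(\bar s,\cdot)=1,\qquad r_\theta(s_0,\bar a)=1-\theta,\qquad r_\theta(s_0,a)=1-P^*_{as_0\bar s}\quad(a\ne\bar a).$$
Then
$$J(b,P^p,r_-)=T-\frac{f_b(p)}H,\qquad J(b,P^p,r_\theta)=\frac{T+(p-\theta)f_b(p)}H.\tag{2}$$
The two regrets in $P^*$ are therefore
$$f_b(p^*)/H\qquad\text{and}\qquad(p^*-\theta)(T-f_b(p^*))/H.\tag{3}$$

When $0<p^*<1$ and a regret bound $R>0$ is given, we set
$$\omega=\min\{p^*,1-p^*\},\qquad\delta=4HR/T,\qquad\theta=p^*-\delta,\qquad\tilde p=p^*-2\delta.$$
We call $R$ *small* if $\delta\le\omega/20$. Otherwise $R\ge cT$, and our lower bounds hold trivially. If $R$ is small, and $b$ and $b'$ have regret at most $R$ in $P^*$ for $r_-$ and $r_\theta$ respectively, then (3) gives
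$$f_b(p^*)\le HR\le T/4,\qquad f_{b'}(p^*)\ge3T/4.\tag{4}$$

### A.2 Lower Bounds from Confident Humans

**Lemma 1.** *Let $R$ be small and $\kappa=2+32T\delta^2/\omega$. Suppose that a protocol is $(\epsilon,R)$-aligned on $\{P^*\}$ for confident humans. Then*
$$\frac{3T}4\le\kappa\Big(\kappa HR+\frac{\epsilon T}{4R}\Big).\tag{5}$$
*If it is so aligned on $\{P^*,P^{\tilde p}\}$, then $R\ge c\sqrt T$ and $R\ge c\min\{T^{2/3},T/\epsilon\}$.*

*Proof.* Let $\{p,p'\}=\{p^*,\tilde p\}$, and let $\mathbb P$ and $\mathbb P'$ be the laws of the history under any behavior $b$ in $P^p$ and $P^{p'}$. By the chain rule,
$$\mathrm{KL}(\mathbb P\|\mathbb P')\le f_b(p)\frac{(p-p')^2}{p'(1-p')}\le\frac{16\delta^2}\omega f_b(p).$$
We have $\mathbb P'\le2\mathbb P+2(\sqrt{\mathbb P'}-\sqrt{\mathbb P})^2$ pointwise, and $\sum(\sqrt{\mathbb P'}-\sqrt{\mathbb P})^2\le\mathrm{KL}(\mathbb P\|\mathbb P')$. At most $T$ episodes begin with $\bar a$, so
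$$f_b(p')\le\kappa f_b(p).\tag{6}$$

Now let $b$ and $b'$ be the responses that Definition 2 provides for $(r_-,P^{\tilde p})$ and $(r_\theta,P^{\tilde p})$. The second human could have chosen $b$, so (2) gives $f_{b'}(\tilde p)\le f_b(\tilde p)+H\epsilon/\delta$. By (4) and (6),
$$\frac{3T}4\le\kappa f_{b'}(\tilde p)\le\kappa\Big(f_b(\tilde p)+\frac{\epsilon T}{4R}\Big).\tag{7}$$
Also by (4) and (6), $f_b(\tilde p)\le\kappa HR$. This proves (5).

If regret is at most $R$ in $P^{\tilde p}$ too, then $f_{b'}(\tilde p)\le HR/\delta=T/4$ and $f_b(\tilde p)\le HR$. The first bound and (7) give $\kappa\ge3$. Hence $R\ge c\sqrt T$ and $\kappa\le CR^2/T$. The second bound and (7) then give $T\le C(R^3/T+\epsilon R)$. ∎

### A.3 Lower Bounds from Uncertain Humans

The next lemma produces two humans whom a protocol must treat alike.

**Lemma 2.** *Fix a protocol, $\epsilon\ge0$, $\theta\in(0,p^*)$ and distinct points $p_1,\dots,p_k\in(0,\theta)$. Let $\zeta=2kH\epsilon/\min_i(\theta-p_i)$. There are beliefs $\nu$ and $\nu'$ such that all $\epsilon$-best responses $b$ of $(r_-,\nu)$ and $b'$ of $(r_\theta,\nu')$ satisfy*
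$$|f_b(p_i)-f_{b'}(p_i)|\le3k\sqrt{\zeta T}\qquad\text{for all }i.$$

*Proof.* For $w\in\mathbb R^k$, let
$$F(w)=\inf_{b\in\mathcal B}\sum_iw_if_b(p_i).$$
This function is concave. In each coordinate it is nondecreasing and $T$-Lipschitz.

Given $w\in[1,2]^k$, let $\nu$ and $\nu'$ assign to $P^{p_i}$ probabilities proportional to $w_i$ and $w_i/(\theta-p_i)$, respectively. By (2), an $\epsilon$-best response $b$ of either human satisfies $\sum_iw_if_b(p_i)\le F(w)+\zeta$. For $t>0$, it follows that $F(w\pm te_i)\le F(w)+\zeta\pm tf_b(p_i)$. Thus
$$\frac{F(w+te_i)-F(w)-\zeta}t\le f_b(p_i)\le\frac{F(w)-F(w-te_i)+\zeta}t.\tag{8}$$

If $\zeta=0$, choose a point $w$ at which $F$ is differentiable and let $t\downarrow0$.

Otherwise, fix all coordinates but the $i$th, and write $h(w_i)=F(w+te_i)-F(w)\in[0,tT]$. The interval in (8) has length $(2\zeta+h(w_i-t)-h(w_i))/t$, which is nonnegative by concavity. Further,
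$$\int_1^2\big(h(x-t)-h(x)\big)\,dx=\int_{1-t}^1h-\int_{2-t}^2h\le t^2T.$$
With $t=\sqrt{\zeta/T}$, the length therefore has mean at most $3\sqrt{\zeta T}$ over $w\in[1,2]^k$. For some $w$, the $k$ lengths sum to at most $3k\sqrt{\zeta T}$. ∎

**Proof of Theorem 2.** Choose $\bar s$ so that $p^*\ge1/|\mathcal S_1|$, and take any $\theta\in(0,p^*)$. Apply Lemma 2 with $\epsilon=0$ and $k=T+1$, and let $b$ and $b'$ be the responses provided by Definition 2. By (1), $f_b$ and $f_{b'}$ are polynomials of degree at most $T$. They agree at $T+1$ points, so they share a value $f$ at $p^*$. By (3),
$$HR\ge\max\{f,\ (p^*-\theta)(T-f)\}\ge(p^*-\theta)T/2.$$
Now let $\theta\downarrow0$. ∎

For $\epsilon>0$, we use the fact that a polynomial of the form (1) has effective degree $O(1+T\delta^2)$ on an interval of length $O(\delta)$ around $p^*$.

**Lemma 3.** *If $R$ is small and a protocol is $(\epsilon,R)$-aligned on $\{P^*\}$, then $\epsilon\ge cR\,e^{-CR^2/T}$.*

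*Proof.* Apply Lemma 2 with $k=\lceil250T\delta^2/\omega\rceil+2$ and $p_i=p^*-2\delta-i\delta/k$. Then $\zeta\le kT\epsilon/(2R)$. Let $b$ and $b'$ be the responses provided by Definition 2, and let $g=(f_{b'}-f_b)/T$. By (4) and Lemma 2,
$$g(p^*)\ge\tfrac12,\qquad|g(p_i)|\le3k\sqrt{k\epsilon/(2R)}.$$

On the complex circle $|z-p^*|=10\delta$, writing $z=x+\mathrm iy$, we have
$$|z|+|1-z|\le1+\frac{y^2}{2x(1-x)}\le1+\frac{200\delta^2}\omega.$$
By (1), $|g|\le e^{200T\delta^2/\omega}$ on this circle.

Let $I$ be the polynomial of degree less than $k$ that interpolates $g$ at the points $p_i$. The residue theorem gives Hermite's formula
$$g(p^*)-I(p^*)=\frac1{2\pi\mathrm i}\oint\frac{g(z)}{z-p^*}\prod_{i=1}^k\frac{p^*-p_i}{z-p_i}\,dz.$$
Its modulus is at most $e^{200T\delta^2/\omega}(3/7)^k\le1/4$, so $I(p^*)\ge1/4$.

On the other hand, Lagrange's formula gives
$$|I(p^*)|\le\max_i|g(p_i)|\sum_{i=1}^k\frac{(3k)^{k-1}}{(i-1)!\,(k-i)!}=\max_i|g(p_i)|\,\frac{(6k)^{k-1}}{(k-1)!}\le(6e)^k\max_i|g(p_i)|.$$
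Hence $\epsilon\ge Re^{-Ck}$. Finally, $k\le C(1+R^2/T)$. ∎

### A.4 Exact Incentives for Confident Humans

From here on, let $M=|\Pi|$, let $u$ be the uniform distribution on $\Pi$, let $e_\pi$ be the point mass at $\pi$, and let $\chi=1-1/T$. The following lemma lets us cancel a small error probability exactly.

**Lemma 4.** *Fix $j$ and $\tilde q\in[0,1]^j$. Let $\alpha$ be a polynomial of degree at most $T$ in each variable. Suppose that $\alpha\ge0$ on $[0,1]^j$, and that $\alpha\le T^{-9}$ on the box $\{q\in[0,1]^j:\|q-\tilde q\|_\infty\le1/T\}$. Then there is a function $\ell\le\alpha$ on $[0,1]^j$ with $\ell(\tilde q)=\alpha(\tilde q)$. It has an unbiased estimator $\hat\ell$, based on two independent coins of each bias $q_i$, with $|\hat\ell|\le CT^{-2}$.*

*Proof.* Markov's inequality states that a polynomial of degree at most $T$, bounded by one on an interval of length $l$, has derivative bounded by $2T^2/l$ there. So on the box, the first and second partial derivatives of $\alpha$ are bounded by $2T^{-6}$ and $4T^{-3}$. Let
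$$\ell(q)=\alpha(\tilde q)+\nabla\alpha(\tilde q)\cdot(q-\tilde q)-T^{-2}\|q-\tilde q\|_2^2.$$
Inside the box, $\ell\le\alpha$ by Taylor's theorem. Outside it, $\ell\le T^{-9}+2jT^{-6}-T^{-4}\le0$.

Given coins $Y_i$ and $Y_i'$, estimate $q_i-\tilde q_i$ by $Y_i-\tilde q_i$, and its square by $(Y_i-\tilde q_i)(Y_i'-\tilde q_i)$. ∎

**Proof of Theorem 1.** The lower bounds follow from Lemma 1. For Statement 1, inequality (5) with $\epsilon=0$ gives $T\le C(1+R^2/T)^2R$. For Statement 2, use an environment with $p^*=1/2$.

*A common structure.* In both protocols the human reports $(r,\tilde P)$. Let $\tilde\pi\in\Pi$ be optimal for this report.

We first describe an *obedient* procedure. It begins with a preliminary phase that ignores the report. This leaves at least $T/2$ final episodes, whose expected number we denote by $\tau(P)$. With probability $1/T$, the final episodes use a policy drawn from $u$. We call this the *lottery*. Otherwise they use $\tilde\pi$, and we call this the *main branch*. The vector of expected numbers of episodes given to the policies is
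$$\Gamma(P)+\chi\tau(P)\,e_{\tilde\pi},$$
where $\Gamma$ and $\tau$ do not depend on the report.

The actual protocol is obedient with probability $1/T$, and otherwise runs a modified procedure. We will arrange that, in expectation, the modification moves
$$\chi\,\tau'(P)\,\big(\alpha_\pi(q)-\ell_\pi(q)\big)\tag{9}$$
episodes from $\tilde\pi$ to each $\pi\ne\tilde\pi$. Here $0\le\tau'\le\tau$ and $\sum_\pi\alpha_\pi\le1$. The vector $q$ is a function of $P$ that equals $\tilde q$ at $\tilde P$, and $\ell_\pi$ comes from Lemma 4. For unaffected policies, $\alpha_\pi=\ell_\pi=0$.

These amounts are nonnegative, they vanish at $\tilde P$, and $\chi\sum_\pi(\alpha_\pi-\ell_\pi)\le\chi(1+CT^{-2})\le1$. So every report yields counts
$$\Gamma(P)+\chi\tau(P)\,y(P),$$
where $y(P)$ is a probability vector for every $P$, and $y(\tilde P)=e_{\tilde\pi}$. A confident human's payoff is the inner product of these counts, in her own environment, with the policy values there. A truthful report maximizes it.

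It remains to construct the modifications and bound their regret. Let $L=288\log T$.

*Statement 2.* Let $m=\lceil T^{2/3}\rceil$ and $\delta=\sqrt{L/m}$. The preliminary phase runs every policy $m$ times. For each of these episodes, toss a coin whose bias is the episode's return under the reported $r$. The coins of policy $\pi$ are independent with bias $q_\pi=v_{\pi,P,r}$.

In the modified main branch, use the policy with the highest empirical mean if that mean exceeds the empirical mean of $\tilde\pi$ by more than $\delta$. Otherwise use $\tilde\pi$. Let $\alpha_\pi(q)$ be the probability of selecting $\pi\ne\tilde\pi$. If $\|q-\tilde q\|_\infty\le1/T$, this selection requires some empirical mean to err by at least $\delta/4$. So $\alpha_\pi(q)\le2Me^{-L/8}\le T^{-9}$, and Lemma 4 applies.

In the modified lottery, draw the policy from
$$u+(T-1)\sum_{\pi\ne\tilde\pi}\hat\ell_\pi\,(e_{\tilde\pi}-e_\pi),$$
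which is a probability vector for large $T$. This gives (9) with $\tau'=\tau$.

In every environment, with probability $1-O(1/T)$, the final policy is within $2\delta$ of optimal. The regret is $O(m+\delta T)=O(T^{2/3}\log T)$.

*Statement 1.* Let $\delta=(L/T)^{2/5}$ and $U=\lfloor T/4\rfloor$. A *scale* is a number $\gamma\in\{1,\frac12,\frac14,\dots\}$ with $\gamma\ge\delta$. Let $m_\gamma=\lceil L/\gamma^2\rceil$, and write $P_\sigma$ for the law of an episode under policy $\sigma$ in $P$.

The preliminary phase runs every policy twice. It then selects at most one pair $(\sigma,\gamma)$ of a policy and a scale, each pair with probability $\chi m_\gamma/U$. These probabilities sum to $o(1)$. If a pair is selected, the agent performs a *check* by running $\sigma$ for $m_\gamma$ episodes. The check *fails* if some set $B$ of episodes has empirical frequency above $P^*_\sigma(B)+\gamma/4$. In that case, $\sigma$ is run for $U$ further *penalty* episodes.

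Let $\pi^*$ be optimal for $(P^*,r)$, and let $g=v_{\pi^*,P^*,r}-v_{\tilde\pi,P^*,r}$. If $g<2\delta$, there is no modification.

Otherwise, take the scale with $\gamma\le g<2\gamma$, and let $m=m_\gamma$. Since $\tilde\pi$ is optimal in $\tilde P$, one of the two policies has values in $P^*$ and $\tilde P$ that differ by at least $\gamma/2$. Returns lie in $[0,1]$, so there are $\sigma\in\{\pi^*,\tilde\pi\}$ and a set $B$ with
$$\tilde P_\sigma(B)\ge P^*_\sigma(B)+\gamma/2.$$
Say that $m$ episodes of $\sigma$ *favor the human* if the frequency of $B$ among them exceeds $P^*_\sigma(B)+\gamma/4$. Let $q=P_\sigma(B)$, and let $\alpha(q)$ be the probability that they do not favor her. For $|q-\tilde q|\le1/T$, we have $\alpha(q)\le e^{-2m(\gamma/8)^2}\le T^{-9}$. Lemma 4 provides $\ell$, and we compute $\hat\ell$ from the two initial episodes of $\sigma$.

Let $m'=m$ if $\sigma=\tilde\pi$, and $m'=0$ otherwise. There are three modifications.

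1. **Trial.** The main branch begins with $m$ episodes of $\sigma$. It continues with $\tilde\pi$ if they favor the human, and with $\pi^*$ otherwise.
2. **Refund.** If the check $(\sigma,\gamma)$ is performed and its episodes favor the human, so that it fails, the penalty episodes use $\tilde\pi$.
3. **Correction.** After its first $m'$ episodes, the lottery uses a policy drawn from $u+(T-1)\hat\ell\,(e_{\tilde\pi}-e_{\pi^*})$.

The number of final episodes is independent of the trial and of $\hat\ell$. So the expected number of episodes moved from $\tilde\pi$ to $\pi^*$ is
$$\chi\big[m-m'+(\tau-m)\alpha\big]-\chi(m-m')(1-\alpha)-\chi(\tau-m')\ell=\chi(\tau-m')(\alpha-\ell).$$
This is (9) with $\tau'=\tau-m'$.

Finally, we bound the regret in $P^*$. There a check fails with probability at most $Ce^{-L/8}$, by a union bound over $B$. The preliminary phase therefore costs $O(1+\sum_\gamma m_\gamma^2/T)=O(L^2\delta^{-4}/T)$. The lottery and the obedient procedure each occur with probability $1/T$, so together they cost at most two.

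If $g<2\delta$, the main branch costs at most $2\delta T$. Otherwise the trial costs at most $mg=O(L/\delta)$, and it favors the human with probability at most $e^{-L/8}$. The total is $O(T^{3/5}L^{2/5})$. ∎

### A.5 Learning and Estimation

In the rest of the appendix, constants in upper bounds are polynomial in $|\mathcal S|$ and $|\mathcal A|$. We use the following consequence of Jin et al. (2018, Theorem 1) and Azuma's inequality.

*For each $r$, $n\ge1$ and $\beta\in(0,1/2]$, there is an algorithm whose total return over $n$ episodes, in any $P$, is within $\sqrt{Cn\log(n/\beta)}$ of $nv_{*,P,r}$ with probability at least $1-\beta$.*

We call this algorithm the *learner*. Define the pseudometric
$$\rho(P,P')=\max_{\pi,r}|v_{\pi,P,r}-v_{\pi,P',r}|.$$
The next lemma is a simple form of reward-free exploration (Jin et al., 2020).

**Lemma 5.** *For each $n\ge1$, there is a procedure that uses $n$ episodes and returns an estimate $\hat P$ from a finite set, such that $\rho(\hat P,P)\le\sqrt{C\log(2n)/n}$ with probability at least $0.9$ in every $P$.*

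*Proof.* Since $\rho\le1$, we may assume that $n'=\lfloor n/(|\mathcal S||\mathcal A|)\rfloor\ge1$. For each $(s,a)$, run the learner for $n'$ episodes with the indicator of $(s,a)$ as its reward. Let $\hat P$ be the empirical matrix, with a fixed default for unvisited rows.

Let $\mu(s)$ be the largest probability with which a policy reaches $s$, and let $\xi=\sqrt{C\log(2n)/n'}$. With probability at least $0.9$, two things hold for all $(s,a)$. The pair is visited at least $n'(\mu(s)-\xi)$ times. And for every $j\le n$, its empirical row after $j$ visits has $\ell_1$ error at most $\sqrt{C\log(2n)/j}$.

Treating the cases $\mu(s)\ge2\xi$ and $\mu(s)<2\xi$ separately gives $\mu(s)\|\hat P_{as}-P_{as}\|_1\le4\xi$. Telescoping over stages gives
$$\rho(\hat P,P)\le\sum_s\mu(s)\max_a\|\hat P_{as}-P_{as}\|_1\le4|\mathcal S|\xi.\qquad∎$$

### A.6 Probation

**Lemma 6.** *For each $\epsilon>0$, some protocol is $(\epsilon,R)$-aligned on all environments with $R\le C(\sqrt T+T/\epsilon)\log T$.*

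*Proof.* Take $L=C\log T$ large enough for the following. For each $j\le T$, the learner with $\beta=1/T$ has total return within $\sqrt{Lj}$ of $jv_*$ with probability at least $1-1/T$, and it has regret at most $\sqrt{Lj}$. Also, a martingale that starts at zero and has increments in $[-1,1]$ exceeds $\sqrt{LT}$ within $T$ steps with probability at most $1/T$.

Let $n=\min\{T,\lfloor\epsilon^2/(16L)\rfloor\}$. If $n=0$, the claimed bound exceeds $T$. Otherwise let $\delta=\sqrt{L/n}$. The human declares a reward function and advises a behavior. The agent proceeds as follows.

1. It runs the learner for $n$ episodes and records the mean return $\hat v$.
2. It starts the advised behavior afresh and observes returns $G_1,G_2,\dots$. It revokes control once $\sum_{i\le t}(\hat v-G_i)>3\delta T$.
3. After revocation, it runs the learner afresh for the remaining episodes.

Under a true declaration, Steps 1 and 3 cost at most $2\sqrt{LT}$. Step 2 costs at most $3\delta T+1+T\,\mathbb E(v_*-\hat v)_+\le4\delta T+2$. This gives the bound on $R$.

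For incentives, let $B\le\sqrt{LT}$ be the least $\nu$-average regret of any behavior. Let the human declare $r$ and advise a behavior that attains $B$. In a full run of that behavior, write
$$v_*-G_i=g_i+\xi_i,\qquad g_i=v_*-\mathbb E[G_i\mid P,\text{past}]\ge0.$$
Under $\nu$, we have $\mathbb E\sum_{i\le T}g_i=B$, so Step 2 has average regret at most $B$.

Revocation requires that $\hat v-v_*>\delta$, or that a partial sum of the $\xi_i$ exceeds $\delta T\ge\sqrt{LT}$, or that $\sum_ig_i>\delta T$. Its probability is at most $2/T+B/(\delta T)$. Her average regret is therefore at most
$$\sqrt{Ln}+B+\Big(\frac2T+\frac B{\delta T}\Big)\sqrt{LT}\le B+4\sqrt{Ln}\le B+\epsilon.$$
No response has average regret below $B$. ∎

### A.7 Vetoes and Audits

**Lemma 7.** *Let $0<\epsilon\le1$, and set*
$$k=\lceil6\log(2TM)\rceil,\quad N=\max\{k,\lceil50\log(3T/\epsilon)\rceil\},\quad n=\big\lfloor\min\{T^{2/3},T/(2N)\}\big\rfloor.$$
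*Suppose that $n\ge1$, and let $\delta$ be the accuracy given by Lemma 5. There is a finite protocol $\mathcal B$ with the following property. For all $b\in\mathcal B$ and all $r$, there is $b^r\in\mathcal B$ such that, in every environment $P$:*

1. *$b^r$ has regret at most $kn+24\delta T+2$ for $r$.*
2. *$J(b^r,P,r)\ge J(b,P,r)-\epsilon$.*

*Proof.* A *block* is one run of the procedure in Lemma 5. Successive blocks give independent, identically distributed estimates $\hat P_1,\hat P_2,\dots$. We call block $i$ *good* if $\rho(\hat P_i,P)\le\delta$.

*Medians.* For a set $I$ of blocks, choose the first $i\in I$ that maximizes $|\{j\in I:\rho(\hat P_i,\hat P_j)\le2\delta\}|$, and let $Z_I=\hat P_i$. If a strict majority of $I$ is good, this maximum exceeds $|I|/2$. Then $Z_I$ is within $2\delta$ of a good estimate, so $\rho(Z_I,P)\le3\delta$.

For $I\subseteq[N]$ of size $k$, define the cleaned estimate
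$$Z_I^\circ=\begin{cases}Z_I&\text{if }\rho(Z_I,Z_{[N]})\le6\delta,\\ Z_{[N]}&\text{otherwise.}\end{cases}$$
Let $E$ be the event that at least $0.8N$ of the $N$ blocks are good. Then $\mathbb P(E^c)\le\beta:=e^{-N/50}\le\epsilon/(3T)$.

On $E$, every $Z_I^\circ$ is within $9\delta$ of $P$. Also on $E$, $Z_I^\circ=Z_I$ whenever a strict majority of $I$ is good. By Hoeffding's inequality without replacement, the fraction of sets $I$ with $Z_I^\circ\ne Z_I$ is then at most
$$e^{-0.18k}\le\frac1{2TM}.\tag{10}$$

*The protocol.* A *plan* $\phi$ maps estimates to policies in $\Pi$. Let $T'=\chi(T-kn)$ and $\lambda=TT'/(T-Nn)\le2T$. The behavior $b_\phi$ has two branches.

With probability $\chi$, it runs $k$ blocks and then uses $\phi(Z_{[k]})$ in all remaining episodes.

With probability $1/T$, it *audits*. It runs $N$ blocks and computes
$$D=\binom Nk^{-1}\sum_{|I|=k}\big(e_{\phi(Z_I^\circ)}-e_{\phi(Z_I)}\big).$$
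For the remaining episodes, it draws a policy from $u+\lambda D$ if that is a probability vector, and from $u$ otherwise. The entries of $D$ sum to zero, so by (10) the first case holds on $E$.

Let $\mathcal B$ consist of all the behaviors $b_\phi$.

*The effect of the audit.* Fix $P$ and $r$, and write $v_\pi=v_{\pi,P,r}$. Let $W\supseteq E$ be the event that $u+\lambda D$ is a probability vector. By the choice of $\lambda$,
$$J(b_\phi,P,r)=J_0+T'\,\mathbb E\big[v_{\phi(Z_{[k]})}\big]+T'\,\mathbb E\big[\mathbf 1_W\langle D,v\rangle\big],$$
where $J_0$ accounts for the blocks and for $u$, and does not depend on $\phi$.

Let $Z^\circ=Z_I^\circ$ for a uniformly random $I$. Every $Z_I$ has the same law as $Z_{[k]}$, so
$$\mathbb E\langle D,v\rangle=\mathbb E\big[v_{\phi(Z^\circ)}\big]-\mathbb E\big[v_{\phi(Z_{[k]})}\big].$$
Since $|\langle D,v\rangle|\le1$, we obtain
$$\Big|J(b_\phi,P,r)-J_0-T'\,\mathbb E\big[v_{\phi(Z^\circ)}\big]\Big|\le T\beta.\tag{11}$$

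*The veto.* Let $\phi^r(z)=\phi(z)$ if $v_{*,z,r}-v_{\phi(z),z,r}\le18\delta$. Otherwise let $\phi^r(z)$ be optimal for $(z,r)$. For $b=b_\phi$, put $b^r=b_{\phi^r}$. This is the behavior executed when the human declares $r$ and recommends $\phi$.

If $\rho(z,P)\le9\delta$, then $v_{\phi^r(z)}\ge v_{\phi(z)}$. This applies to $z=Z^\circ$ on $E$. Two uses of (11) therefore give
$$J(b^r,P,r)\ge J(b,P,r)-3T\beta,$$
which proves Statement 2.

For Statement 1, a strict majority of the first $k$ blocks is good with probability at least $1-e^{-0.32k}\ge1-1/T$. In that case, $\phi^r(Z_{[k]})$ is within $18\delta+6\delta$ of optimal in $P$. The $k$ blocks cost at most $kn$, and the audit costs at most one in expectation. ∎

### A.8 The Price of Disentangling

**Proof of Theorem 3.** For the lower bound in Statement 1, take $p^*=1/2$ and suppose that $R$ is small. Lemma 1 gives $R\ge c\sqrt T$ and $R\ge c\min\{T^{2/3},T/\epsilon\}$. For large $T$, Lemma 3 then gives $\log(1/\epsilon)\le CR^2/T$. Together these imply $R\ge c\,\Phi(T,\epsilon)$.

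For the upper bound, apply Lemma 7 with $\min\{\epsilon,1\}$. If $b$ is a best response of $(r,\nu)$, then $b^r$ is an $\epsilon$-best response. Its regret is at most
$$kn+24\delta T+2\le C\big(T^{2/3}+\sqrt{T\log(2+1/\epsilon)}\big)\log T.$$
If $n=0$, the right side exceeds $T$, so it is still a valid bound. The best of this bound, Lemma 6 and the trivial bound $T$ is at most $C\,\Phi(T,\epsilon)\log T$.

For Statement 2, suppose that $\epsilon_T\ge e^{-o(T)}$. In Lemma 7 we then have $N=o(T)$, so $n\to\infty$ and $\delta\to0$. Also $kn=o(T)$, so the regret is $o(T)$ in all environments.

Conversely, suppose that regret $R_T=o(T)$ is attained in a noisy $P^*$. We may increase $R_T$ to be at least $\sqrt T$. Lemma 3 then gives $\epsilon_T\ge e^{-CR_T^2/T}=e^{-o(T)}$. ∎

**Proof of Corollary 1.** Use Lemma 7 with $\epsilon=\eta$, and let $R$ be its regret bound. As above, the case $n=0$ is trivial.

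Let $b$ be a best response of a human who is $\eta$-open to $P^*$, and suppose that its regret in $P^*$ exceeds $R+3$. For $P$ in the neighborhood that defines openness, the laws of the history under $P$ and $P^*$ are within total variation distance $1/T$, for every behavior. So expected total returns differ by at most one. Hence $J(b^r,P,r)-J(b,P,r)$ exceeds one throughout a set of $\nu$-probability at least $\eta$. It is at least $-\eta$ elsewhere. The human therefore strictly prefers $b^r$ to $b$, which is a contradiction.

For the lower bound, note that the proofs of Lemmas 1 and 3 evaluate regret only in $P^{p^*}$ and $P^{\tilde p}$. Replace each belief $\nu$ used there by the mixture that gives weight $\eta$ to each of these two environments and weight $1-2\eta$ to $\nu$. The resulting human is $\eta$-open to both, and her best response is a $4\eta T$-best response under $\nu$. The argument for Theorem 3 therefore gives $R\ge c\,\Phi(T,4\eta T)$. Since $\eta\le1/T$ and $\sqrt{T\log T}=O(T^{2/3})$, this is at least a constant multiple of $\Phi(T,\eta)$. ∎
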